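\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem*{assumptionU}{Assumption U}

\newcommand{\tp}{\intercal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\indist}{\overset{d}{\rightarrow}}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\title{\bf A short proof of chi-squared limits for mesoscale two-sample network tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two samples of networks are often compared on a chosen set of connections. For independent exponential family edges, MacDonald, Levina and Zhu make this comparison with a Wald statistic from a projected, possibly misspecified, generalized linear model. Their main results are two chi-squared limits: one under local alternatives on a fixed set of connections, and one under the null on a set that may grow. Both assume unit dispersion, projections of fixed dimension, bounded third moments and consistently estimated variances; the second also assumes a coherence bound and two-sided variance bounds. We obtain both limits from one short argument, which subtracts the likelihood equations of the two samples and applies Lyapunov's central limit theorem. It uses no asymptotic theory of likelihood estimators. The first limit is proved with one of its original assumptions removed. For the second, we state a uniform continuity condition that the original proof uses implicitly. This condition is automatic for Gaussian, binary, Poisson and gamma edges, and a counterexample shows that it cannot be omitted in general.
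\end{abstract}

\section{Introduction}

In neuroimaging and related fields, each subject contributes a network on a common set of nodes, and one asks whether two groups of subjects differ. The question can be put to the whole network \citep{ginestet} or to each node pair separately \citep{xia}. \citet{mlz}, henceforth MLZ, treat the intermediate \emph{mesoscale} problem, in which the hypothesis concerns a prescribed set of node pairs. They fit a low-dimensional generalized linear model (GLM) to the edges in this set, without assuming that it is correct, and test the group effect with a sandwich Wald statistic $w^{(\mathrm{E})}$.

The main theoretical results of MLZ are their Propositions 3 and 4, which give the limiting distribution of $w^{(\mathrm{E})}$ in two regimes. Each is proved by checking four regularity conditions and invoking the asymptotic normality theorem of \citet{lv} for misspecified GLMs. Under local alternatives, that theorem centers the estimator at a moving population coefficient. MLZ find the limit of this coefficient from a boundedness assumption, uniform convergence of the population equations, and a theorem on convergence of roots. They then find the limits of two block matrices and prove consistency of the estimated sandwich.

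These steps can be bypassed. The likelihood equations separate by sample, and their difference is an exact identity,
\[
  \bar G\hat\gamma_2 = W^{\tp}(\bar Y_1-\bar Y_2).
\]
Here $\hat\gamma_2$ is the fitted group effect, the right side is the projected difference of the sample means, and $\bar G$ averages the working information matrix over the segment joining the two fits. The Wald statistic is a quadratic form in $\widehat G\hat\gamma_2$, where $\widehat G$ is the information matrix at the midpoint of the same segment. If the segment is short, the statistic is therefore close to a quadratic form in a sum of independent variables. One elementary deterministic lemma shows that the segment is short and bounds the error. Lyapunov's theorem then handles both regimes together.

This proves Proposition 3 of MLZ without their boundedness assumption on the population coefficients. It proves their Proposition 4 as stated for every edge family they mention: Gaussian, binary, Poisson and gamma. For an arbitrary family, their proof of Proposition 4 uses uniform continuity of the edge variance near the population fit, although only continuity is assumed. We prove the result under this uniform condition, and show that it is false if the condition is simply left out.

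Our argument has several precedents. The likelihood theory of \citet{lv} extends that of \citet{white} and \citet{fk}. \citet{stroud} proves noncentral limits for Wald statistics in exponential families, and \citet{rosenblum} show that tests of no treatment effect in randomized trials can survive misspecification of a GLM. The asymptotic equivalence of Wald and score statistics is classical; see \citet{boos} for the sandwich versions. So is the idea of analyzing a likelihood estimator by inverting the mean map, as in \citet[Chapter 4]{vdv} and, for GLMs, \citet{chy}. Confining an estimator to a ball by convexity along rays is the device of \citet[Lemma 2]{hp}. The closest relative of our lemma is the deterministic expansion of \citet[Theorem 3.1]{kuchibhotla}, which compares an estimator with a target by means of the Banach fixed point theorem. What we add is the direct comparison of the two fits with each other. It needs neither a fixed point or inverse function theorem nor a limit law for either fit.

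Section~\ref{sec:method} recalls the model and the test. Section~\ref{sec:theory} states the results, including a version for sparse binary networks, and Section~\ref{sec:discussion} discusses their scope. All proofs are in Appendix~\ref{app:proofs}.

\section{Mesoscale testing methodology}\label{sec:method}

\subsection{Notation}

Scalar functions act on vectors entrywise. The symbol $\norm{\cdot}$ denotes the Euclidean or operator norm, and $\preceq$ is the positive semidefinite order. The law of the squared norm of a $\mathcal N(\lambda,I_d)$ vector is $\chi^2_d(\norm{\lambda}^2)$.

Throughout, $W$ is an $N\times d$ matrix with orthonormal columns, and $\rho$ is the largest Euclidean norm of a row of $W$. For $x\in\R^N$, put $D(x)=W^{\tp}\diag(x)W$. Then, for $v\in\R^d$,
\begin{equation}\label{basic}
  (\min_i x_i)I_d\preceq D(x)\preceq(\max_i x_i)I_d,\qquad
  \norm{D(x)}\le\rho^2\norm{x}_1,\qquad
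  \norm{Wv}_\infty\le\rho\norm{v}.
\end{equation}

\subsection{An exponential family edge model}

Each of two samples contains $m$ networks on the same $n$ nodes. The hypothesis set is an $r\times c$ rectangle of node pairs, indexed by $i=1,\ldots,N$ with $N=rc$. Let $Y_{gki}$ be edge $i$ of network $k$ in sample $g$, and let $\bar Y_g\in\R^N$ be the average over $k$. The edges are independent, and $Y_{gki}$ has density or mass function
\begin{equation}\label{model}
  C(z)\exp\{z\theta_{gi}-H(\theta_{gi})\}.
\end{equation}
This is the model of MLZ with unit dispersion. As usual, the family is nondegenerate and its natural parameter space $\mathcal I$ is an open interval; \citet{lv} take $\mathcal I=\R$. The function $h=H'$ is then smooth, and $Y_{gki}$ has mean $h(\theta_{gi})$ and variance $h'(\theta_{gi})>0$. Write the two parameter vectors as
\[
  \theta_1=\tau+m^{-1/2}\Delta,\qquad \theta_2=\tau-m^{-1/2}\Delta .
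\]
The mesoscale null hypothesis is $\Delta=0$.

\subsection{The projection-based test}

Let $U\in\R^{r\times d_r}$ and $V\in\R^{c\times d_c}$ be deterministic with orthonormal columns, and set $W=V\otimes U$ and $d=d_rd_c$. The working GLM has natural parameters $W(\gamma_1+\gamma_2)$ in the first sample and $W(\gamma_1-\gamma_2)$ in the second. The coefficients $\gamma_1\pm\gamma_2$ range over the open convex set $\mathcal B=\{b:Wb\in\mathcal I^N\}$, which must be nonempty for the GLM to be defined. On $\mathcal B$, define the projected mean map and its positive definite Jacobian,
\[
  f(b)=W^{\tp}h(Wb),\qquad J(b)=D\{h'(Wb)\}.
\]

Let $(\hat\gamma_1,\hat\gamma_2)$ be the maximum likelihood estimate (MLE) in the working model, and let $\tilde\theta$ be an estimator of $\tau$. The statistic of MLZ is
\[
  w^{(\mathrm E)}=m\,\hat\gamma_2^{\tp}\widehat G\widehat F^{-1}\widehat G\hat\gamma_2,\qquad
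  \widehat F=2D\{h'(\tilde\theta)\},\qquad \widehat G=2J(\hat\gamma_1).
\]
In terms of $b_1=\gamma_1+\gamma_2$ and $b_2=\gamma_1-\gamma_2$, the log-likelihood is, up to a constant, $m\sum_g\{\bar Y_g^{\tp}Wb_g-\sum_iH([Wb_g]_i)\}$. Hence the two fits $\hat\beta_1=\hat\gamma_1+\hat\gamma_2$ and $\hat\beta_2=\hat\gamma_1-\hat\gamma_2$ satisfy
\begin{equation}\label{score}
  f(\hat\beta_g)=W^{\tp}\bar Y_g,\qquad g=1,2.
\end{equation}

\section{Theoretical guarantees}\label{sec:theory}

Limits are taken as $n\to\infty$. The edge family and the dimension $d$ are fixed. The quantities $m,r,c,U,V,\tau$ and $\Delta$ may depend on $n$ unless we say otherwise. Like MLZ, we assume that the MLE exists; it is enough that it does so with probability tending to one. The next three assumptions are theirs, with the same numbering. Their Assumption 2 also asks that $h$ be strictly increasing and continuously differentiable, which holds in \eqref{model}.

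\begin{assumption}\label{a:coh}
$\rho=O(N^{-1/2})$.
\end{assumption}

\begin{assumption}\label{a:mom}
There is a constant $M$ with $\E|Y_{gki}-h(\theta_{gi})|^3\le M$ for all $g,k,i$ and $n$.
\end{assumption}

\begin{assumption}\label{a:var}
$N^{-1}\norm{h'(\tilde\theta)-h'(\tau)}_1=o_{\prob}(1)$.
\end{assumption}

The only population coefficient we need is the fit to $\tau$.

\begin{lemma}\label{lem:root}
There is exactly one $\beta\in\mathcal B$ with $f(\beta)=W^{\tp}h(\tau)$.
\end{lemma}

We write $\eta=W\beta$ and $F=2D\{h'(\tau)\}$.

\subsection{Local alternatives on a fixed hypothesis set}

\begin{proposition}\label{prop:local}
Under model \eqref{model}, let $r,c,U,V,\tau$ and $\Delta$ be fixed, let $m\to\infty$, and let Assumptions~\ref{a:mom} and~\ref{a:var} hold. The function
\[
  Q(x,y)=2\begin{pmatrix} W^{\tp}h(\tau)-f(x)\\ W^{\tp}\diag\{h'(\tau)\}\Delta-J(x)y\end{pmatrix}
\]
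has a unique root $(\tilde\tau,\tilde\Delta)$. With $\tilde G=2J(\tilde\tau)$,
\[
  w^{(\mathrm E)}\indist\chi^2_d\bigl(\tilde\Delta^{\tp}\tilde GF^{-1}\tilde G\tilde\Delta\bigr).
\]
\end{proposition}

This is Proposition 3 of MLZ, whose $\tilde F$ is our $F$. Their Assumption 4, a uniform bound on the rescaled population coefficients under the alternatives, is not required.

\subsection{The null distribution on a growing hypothesis set}

When $\Delta=0$, the population likelihood equations read $f(\gamma_1\pm\gamma_2)=W^{\tp}h(\tau)$, and their solution is $(\beta,0)$. The variance condition in Proposition 4 of MLZ therefore says that, for some constants $0<K^-\le K^+<\infty$,
\begin{equation}\label{bounds}
  h'(\tau_i),\ h'(\eta_i)\in[K^-,K^+]\qquad\text{for all $i$ and $n$.}
\end{equation}
To prove that $\widehat G$ is consistent, MLZ argue that a uniformly small change in $\eta$ produces a uniformly small change in $h'(\eta)$. Since $\eta$ varies with $n$, this does not follow from continuity alone, and we record it separately.

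\begin{assumptionU}
For every $\varepsilon>0$ there is $\delta>0$ such that $\eta_i+t\in\mathcal I$ and $|h'(\eta_i+t)-h'(\eta_i)|\le\varepsilon$ for all $|t|\le\delta$, all $i$ and all $n$.
\end{assumptionU}

\begin{proposition}\label{prop:null}
Under model \eqref{model} with $\Delta=0$, let Assumptions~\ref{a:coh}--\ref{a:var}, condition \eqref{bounds} and Assumption U hold. If $rcm\to\infty$, then $w^{(\mathrm E)}\indist\chi^2_d$.
\end{proposition}

\begin{remark}
Assumption U holds for Gaussian edges, where $h'$ is constant. It also holds whenever the $\eta_i$ stay in a compact subset of $\mathcal I$. Condition \eqref{bounds} forces this for binary edges, where $h'(x)=e^x/(1+e^x)^2$, for Poisson edges, where $h'(x)=e^x$, and for gamma edges, where $h'(x)\propto x^{-2}$ on $x<0$. For all these families, Proposition~\ref{prop:null} is thus exactly Proposition 4 of MLZ.
\end{remark}

For arbitrary families, some condition of this kind is unavoidable.

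\begin{proposition}\label{prop:counter}
There is an instance of model \eqref{model} with $\mathcal I=\R$ and $d=1$ in which the MLE always exists and every hypothesis of Proposition~\ref{prop:null} other than Assumption U holds, but
\[
  \liminf_{n\to\infty}\prob(w^{(\mathrm E)}\le t)\ge 1/2\qquad\text{for every }t>0.
\]
In particular, $w^{(\mathrm E)}$ does not converge in distribution to $\chi^2_1$.
\end{proposition}

The example exploits the known sensitivity of Wald statistics to rapid changes in the information \citep{hd,vaeth}. It plays no part in the proofs of the other results.

\subsection{Sparse binary networks}

\begin{corollary}\label{cor:sparse}
Consider binary edges with the logistic link, with $\Delta=0$ and under Assumption~\ref{a:coh}. Suppose that, for a positive sequence $a_n$, all $h'(\tau_i)$ and $h'(\eta_i)$ lie in $[K^-a_n,K^+a_n]$, and that $N^{-1}\norm{h'(\tilde\theta)-h'(\tau)}_1=o_{\prob}(a_n)$. If $rcm\,a_n\to\infty$, then $w^{(\mathrm E)}\indist\chi^2_d$.
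\end{corollary}

Remark 3 of MLZ asks for the higher density $a_n\gg(rcm)^{-1/3}$, but does not rescale Assumption~\ref{a:var}. Some rescaling is needed when $a_n\to0$. Otherwise one could take $h'(\tilde\theta)=2h'(\tau)$ in place of $h'(\tau)$, which halves the statistic.

\section{Discussion and future work}\label{sec:discussion}

Under the hypotheses of Proposition~\ref{prop:local} or~\ref{prop:null}, the proof shows that $w^{(\mathrm E)}$ differs by $o_{\prob}(1)$ from the score statistic
\[
  m(\bar Y_1-\bar Y_2)^{\tp}W\widehat F^{-1}W^{\tp}(\bar Y_1-\bar Y_2).
\]
This explains why misspecification of the working GLM is harmless: the score statistic does not involve the fit. Its limit law comes from Steps 2 and 3 of the proof alone, so it holds without Assumption U, bounds on $h'(\eta)$, or existence of the MLE.

The Kronecker form of $W$ is never used, so the results also hold for non-rectangular hypothesis sets and any design with orthonormal columns. We have not revisited the separate results of MLZ on unknown dispersion, exact Gaussian tests, or power with learned projections. The constants in Lemma~\ref{lem:segment} do not depend on $d$, which may make it useful for projections of growing dimension.

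\appendix

\section{Technical proofs}\label{app:proofs}

Besides Slutsky's theorem and the Cram\'er--Wold device, we use Lyapunov's theorem in this form: a sum of independent centered variables converges in distribution to $\mathcal N(0,1)$ if their variances add to $1+o(1)$ and their third absolute moments add to $o(1)$.

\subsection{Proof of Lemma~\ref{lem:root}}

\begin{proof}
The function $\ell_i(t)=H(t)-h(\tau_i)t$ is strictly convex, with its minimum at $\tau_i$. It tends to $+\infty$ at both ends of $\mathcal I$: by convexity at an infinite end, and by Fatou's lemma applied to the integral $e^{H(t)}$ at a finite end. Thus $\sum_i\ell_i([Wb]_i)$ is strictly convex on $\mathcal B$ with compact sublevel sets. Its gradient $f(b)-W^{\tp}h(\tau)$ therefore has exactly one zero.
\end{proof}

\subsection{Proof of Propositions~\ref{prop:local} and~\ref{prop:null}}

We first prove the deterministic comparison.

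\begin{lemma}\label{lem:segment}
Let $\kappa>0$ and $0<\varepsilon\le1$, and let $B\subset\mathcal B$ be a closed ball of radius $R$ centered at $\beta$. Suppose that $J(\beta)\succeq2\kappa I_d$ and that $\norm{J(b)-J(\beta)}\le\varepsilon\kappa$ for all $b\in B$. If $b_1,b_2\in\mathcal B$ satisfy $\norm{f(b_g)-f(\beta)}<\kappa R$ for $g=1,2$, then $z=f(b_1)-f(b_2)$ satisfies
\[
  \Bigl\lVert J\Bigl(\frac{b_1+b_2}{2}\Bigr)(b_1-b_2)-z\Bigr\rVert\le2\varepsilon\norm{z}.
\]
\end{lemma}

\begin{proof}
For $a,b\in\mathcal B$ we have $f(b)-f(a)=\bar J(a,b)(b-a)$, where $\bar J(a,b)$ is the average of $J$ over the segment from $a$ to $b$. Also $J\succeq\kappa I_d$ on $B$, and $J\succeq0$ everywhere.

If $b\notin B$, a fraction $R/\norm{b-\beta}$ of the segment from $\beta$ to $b$ lies in $B$. Then $\bar J(\beta,b)\succeq(\kappa R/\norm{b-\beta})I_d$, so $\norm{f(b)-f(\beta)}\ge\kappa R$. Hence $b_1$ and $b_2$ lie in $B$, as does the segment between them.

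Consequently $\bar J=\bar J(b_2,b_1)$ satisfies $\bar J\succeq\kappa I_d$ and is within $2\varepsilon\kappa$ of $J_0=J\{(b_1+b_2)/2\}$. The vector to be bounded is $(J_0-\bar J)\bar J^{-1}z$, which has norm at most $2\varepsilon\norm{z}$.
\end{proof}

\begin{proof}[Proof of Propositions~\ref{prop:local} and~\ref{prop:null}]
In Proposition~\ref{prop:local}, $W$, $\tau$ and $\eta$ are fixed and $h'$ is positive and continuous. So Assumption~\ref{a:coh}, condition \eqref{bounds} and Assumption U hold there too. In both propositions, then, $\rho/\sqrt m\to0$ and $2K^-I_d\preceq F\preceq2K^+I_d$. Put
\[
  S_g=\sqrt m\,W^{\tp}\{\bar Y_g-h(\tau)\},\qquad Z=S_1-S_2,\qquad \mu=2W^{\tp}\diag\{h'(\tau)\}\Delta .
\]
We have
\begin{equation}\label{moments}
\begin{aligned}
  \E S_g&=\sqrt m\,W^{\tp}\{h(\theta_g)-h(\tau)\}=(-1)^{g-1}\mu/2+o(1),\\
  \operatorname{Cov}(S_g)&=D\{h'(\theta_g)\}=F/2+o(1).
\end{aligned}
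\end{equation}
In Proposition~\ref{prop:local} this follows from continuous differentiability of $h$, and in Proposition~\ref{prop:null} the error terms are zero. In particular, $S_g=O_{\prob}(1)$. The vector $\lambda=F^{-1/2}\mu$ does not depend on $n$, being fixed in the first case and zero in the second.

\medskip\noindent\emph{Step 1: removing the MLE.}
Fix $\varepsilon\in(0,1]$ and let $\kappa=K^-/2$. Take the $\delta$ that Assumption U gives for the tolerance $\varepsilon\kappa$. By \eqref{basic} and \eqref{bounds}, the ball of radius $R=\delta/\rho$ about $\beta$ meets the conditions of Lemma~\ref{lem:segment}. By \eqref{score},
\[
  f(\hat\beta_g)-f(\beta)=S_g/\sqrt m .
\]
This has norm less than $\kappa R$ with probability tending to one, because $\sqrt m\,R\to\infty$. Since $\hat\gamma_1$ is the midpoint of the two fits and $\widehat G\hat\gamma_2=J(\hat\gamma_1)(\hat\beta_1-\hat\beta_2)$, the lemma then gives $\norm{\sqrt m\,\widehat G\hat\gamma_2-Z}\le2\varepsilon\norm{Z}$. As $\varepsilon$ is arbitrary and $Z=O_{\prob}(1)$,
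\[
  \sqrt m\,\widehat G\hat\gamma_2=Z+o_{\prob}(1).
\]

\medskip\noindent\emph{Step 2: the central limit theorem.}
Fix a unit vector $v\in\R^d$ and let $u=WF^{-1/2}v$. Then $\norm{u}=O(1)$, $\norm{u}_\infty\le\rho\norm{u}$, and
\[
  v^{\tp}F^{-1/2}(Z-\E Z)=m^{-1/2}\sum_{g,k,i}(-1)^{g-1}u_i\{Y_{gki}-h(\theta_{gi})\}.
\]
The summands are independent and centered. By \eqref{moments} their variances add to $1+o(1)$. Their third absolute moments add to at most
\begin{equation}\label{lyapunov}
  2Mm^{-1/2}\sum_i|u_i|^3\le2M\norm{u}^3\rho/\sqrt m\to0 .
\end{equation}
Lyapunov's theorem and the Cram\'er--Wold device give $F^{-1/2}Z\indist\mathcal N(\lambda,I_d)$.

\medskip\noindent\emph{Step 3: estimating the variance.}
By \eqref{basic} and Assumptions~\ref{a:coh} and~\ref{a:var},
\[
  \norm{\widehat F-F}\le2\rho^2\norm{h'(\tilde\theta)-h'(\tau)}_1=o_{\prob}(1).
\]
Steps 1 and 2 show that $T=\sqrt m\,F^{-1/2}\widehat G\hat\gamma_2\indist\mathcal N(\lambda,I_d)$. By Slutsky's theorem,
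\[
  w^{(\mathrm E)}=T^{\tp}\bigl(F^{-1/2}\widehat FF^{-1/2}\bigr)^{-1}T\indist\chi^2_d(\mu^{\tp}F^{-1}\mu).
\]
In Proposition~\ref{prop:null}, $\mu=0$. In Proposition~\ref{prop:local}, the first block of $Q(x,y)=0$ says that $x=\beta$, by Lemma~\ref{lem:root}. The second block then says that $2J(\beta)y=\mu$. So $Q$ has a unique root, and $\tilde G\tilde\Delta=\mu$, which gives the stated noncentrality.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:sparse}}

\begin{proof}
We follow the same three steps and track the scale. Now $2K^-a_nI_d\preceq F\preceq2K^+a_nI_d$, and \eqref{moments} is exact with $\mu=0$, so $S_g=O_{\prob}(\sqrt{a_n})$.

In Step 1, take $\kappa=K^-a_n/2$. For the logistic link, $|(\log h')'|=|1-2h|\le1$, so $|h'(\eta_i+t)-h'(\eta_i)|\le(e^\delta-1)K^+a_n$ for $|t|\le\delta$. This is at most $\varepsilon\kappa$ for some $\delta>0$ independent of $n$. With $R=\delta/\rho$, we have $\kappa R\sqrt{m/a_n}\to\infty$, because $ma_n/\rho^2\to\infty$. Lemma~\ref{lem:segment} therefore gives $\sqrt m\,\widehat G\hat\gamma_2=Z+o_{\prob}(\sqrt{a_n})$.

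In Step 2, $\norm{u}=O(a_n^{-1/2})$. The third absolute central moment of a binary variable is at most its variance, so $M$ may be replaced by $K^+a_n$. The bound \eqref{lyapunov} becomes $O(\rho/\sqrt{ma_n})=o(1)$.

In Step 3, $\norm{\widehat F-F}=o_{\prob}(a_n)$. Thus $T\indist\mathcal N(0,I_d)$ and $F^{-1/2}\widehat FF^{-1/2}\to I_d$ in probability, and the conclusion follows as before.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:counter}}

\begin{proof}
We construct a family whose mean function is a staircase with ever narrower steps. Let $c_1=1$ and $c_{j+1}=c_j\,j^{-2^j}$. Let $X$ take the values $2^j$, $j\ge1$, with probabilities $p_j(\theta)\propto c_j\exp(2^j\theta)$. Then
\begin{equation}\label{ratio}
  p_{j+1}(\theta)/p_j(\theta)=\exp\{(2^{j+1}-2^j)(\theta-\log j)\},
\end{equation}
and the normalizing series converges for every real $\theta$ by the ratio test. Let an edge be $X$ plus an independent $\mathcal N(\theta,1)$ variable. Its density has the form \eqref{model}, with $\mathcal I=\R$ and $H(\theta)=\theta^2/2+\log\sum_jc_j\exp(2^j\theta)$. Hence
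\[
  h(\theta)=\theta+\E_\theta X,\qquad h'(\theta)=1+\operatorname{Var}_\theta X\ge1 .
\]

For $n\ge2$, let $L_n=[\log(n-1),\log n]$, whose length lies between $1/n$ and $1/(n-1)$. Let $\tau_n$ be its midpoint and $L_n'$ its middle half. Put $A=\{2^n\}$ if $\theta\in L_n'$, and $A=\{2^n,2^{n+1}\}$ if $\theta=\log n$. In either case, multiplying the ratios \eqref{ratio} outward from $A$ gives $p_j(\theta)\le\exp\{-\dist(2^j,A)/(4n)\}$. The nonzero distances are integers of size at least $2^{n-1}$, and each occurs at most twice. So
\begin{equation}\label{tail}
  \E_\theta\dist(X,A)^3\le2\sum_{k\ge2^{n-1}}k^3e^{-k/(4n)}\to0 .
\end{equation}
Taking $\theta\in L_n'$ shows that $h'\to1$ uniformly on $L_n'$, that $h(\tau_n)=\tau_n+2^n+o(1)$, and that the third absolute central moment of an edge at $\tau_n$ is bounded in $n$.

At $\theta=\log n$, the two points of $A$ are equally likely, and $|X-3\cdot2^{n-1}|\le2\dist(X,A)$ when $X\notin A$. By \eqref{tail}, $h(\log n)=\log n+3\cdot2^{n-1}+o(1)$. Using this for $n$ and for $n-1$,
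\begin{equation}\label{jumps}
  h(\log n)-h(\tau_n)\to\infty,\qquad h(\tau_n)-h(\log(n-1))\to\infty .
\end{equation}

Now take $r=c=1$, $U=V=1$, $m=n$, $\Delta=0$ and $\tilde\theta=\tau=\tau_n$. Then $\eta=\tau_n$, and Assumptions~\ref{a:coh}--\ref{a:var} and condition \eqref{bounds} hold. The fits $\hat\beta_g=h^{-1}(\bar Y_g)$ always exist, because $h'\ge1$.

By Lyapunov's theorem, the variables $\sqrt n\{\bar Y_g-h(\tau_n)\}$ converge to independent standard normals. With probability tending to $1/2$, the two sample means therefore lie on opposite sides of $h(\tau_n)$ and within distance one of it. For large $n$, \eqref{jumps} then places $\hat\beta_1$ and $\hat\beta_2$ in opposite halves of $L_n$. On this event $\hat\gamma_1\in L_n'$ and $|\hat\gamma_2|\le1/(n-1)$, so
\[
  w^{(\mathrm E)}=\frac{2n\,h'(\hat\gamma_1)^2\,\hat\gamma_2^2}{h'(\tilde\theta)}
  \le\frac{2n}{(n-1)^2}\,\sup_{\theta\in L_n'}h'(\theta)^2\to0 .\qedhere
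\]
\end{proof}

\end{document}
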